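\documentclass[10pt]{article}
\usepackage{fullpage,times}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cT}{\mathcal{T}}

\title{A Modulus of Continuity for Lyapunov Exponents\\ of Random Matrix Products in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The Lyapunov exponents of a product of i.i.d.\ random matrices are the growth rates of its singular values. We study how they respond to perturbations when the factors are drawn from a finite list of invertible $d\times d$ matrices. Avila, Eskin and Viana proved that the exponents are continuous, but their theorem gives no modulus of continuity. The moduli we know of require either an irreducibility assumption or $d=2$. We prove, for every $d$ and with no irreducibility assumption, that a perturbation of size $\delta$ changes the top exponent by at most $C(\log 1/\delta)^{-1/(4d)}$. The constant is uniform over compact sets of invertible matrices and positive probabilities, and a logarithmic modulus is unavoidable. The result follows from an exponential large deviation bound with the same uniformity. We also show that the top exponent is locally H\"older continuous wherever it is simple. The main tool is a non-commutative analogue of a non-cancellation lemma that Bresler and Buhai introduced for learning Restricted Boltzmann Machines.
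\end{abstract}

\section{Introduction}

\subsection{Background}

Let $A_1,\dots,A_k$ be invertible $d\times d$ matrices, and let $W_n$ be a product of $n$ independent factors, each equal to $A_i$ with probability $p_i>0$. Furstenberg and Kesten \cite{furstenberg1960} showed that $\frac1n\log\|W_n\|$ converges almost surely to a constant $\lambda_1$, called the \textit{top Lyapunov exponent}. The remaining singular values give exponents $\lambda_2\geq\dots\geq\lambda_d$. These numbers govern the stability of randomly switched linear systems and the free energy of disordered spin chains. They rarely have a closed form, so one would like to know how well they are approximated by products of finite length, and how sensitive they are to the matrices.

Both questions have classical answers when no finite union of non-zero proper subspaces is invariant under the matrices and $\lambda_1>\lambda_2$. In that case Le Page proved exponential large deviation bounds \cite{lepage1982} and H\"older continuity \cite{lepage1989}. Continuity under weaker irreducibility assumptions is due to Furstenberg and Kifer \cite{furstenberg1983} and Hennion \cite{hennion1984}; see \cite{duarte2016} for a modern quantitative treatment. The constants in this theory degenerate when the matrices come close to having a common invariant subspace. The obstacle is that a vector might be trapped for a long time near a subspace on which the growth is slow.

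Without irreducibility, even continuity was open for decades. It was proved by Bocker and Viana \cite{bocker2017} for $d=2$, and by Avila, Eskin and Viana \cite{avila2023} for all $d$. These theorems apply to compactly supported distributions and are qualitative. The strongest quantitative results we know of that allow arbitrary invariant subspaces are for $d=2$. Tall and Viana \cite{tall2020} proved pointwise log-H\"older continuity everywhere, and pointwise H\"older continuity where $\lambda_1>\lambda_2$. Here ``pointwise'' means that one of the two distributions being compared is held fixed and determines the constants. For finite support and $\lambda_1>\lambda_2$, Duarte and Klein \cite{duarte2020} proved locally uniform sub-exponential large deviation bounds, and a local modulus of the form $\exp(-c(\log 1/\delta)^b)$. In the negative direction, H\"older continuity can fail when $\lambda_1=\lambda_2$ \cite{duarte2019}.

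This leaves the following problem:
\[
\text{\emph{Do Lyapunov exponents admit an explicit modulus of continuity in every dimension, without irreducibility?}}
\]
We answer it affirmatively for finitely supported distributions.

Our starting point comes from learning theory. To learn Restricted Boltzmann Machines with few latent variables, Bresler and Buhai \cite[Lemma 8]{bresler2020} proved that, for $x_{i,j}\in[-1,1]$, $n>m$, and any $a\in\mathbb{R}^m$,
\begin{equation}
\label{eq:bb}
\Big|\sum_{i=1}^m a_i\prod_{j=1}^n x_{i,j}\Big|\leq 4^m n^{m(m+1)}\max_{S\subseteq[n],\,|S|\leq m}\Big|\sum_{i=1}^m a_i\prod_{j\in S}x_{i,j}\Big|.
\end{equation}
Thus a long product is controlled by short products, with a loss that depends neither on the coefficients nor on any condition number. A bound with this feature is what is missing near an invariant subspace, where the natural coordinates are arbitrarily ill-conditioned.

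\subsection{Contributions}

Suppose that $p_i\geq\alpha$ and $\|A_i^{\pm1}\|\leq e^\beta$ for all $i$. The constants $C,c>0$ below depend only on $d$, $\alpha$, and $\beta$. We prove that, for all $n$ and all $\epsilon\in(0,1]$,
\[
\PP\left(\left|\tfrac1n\log\|W_n\|-\lambda_1\right|>\epsilon\right)\leq C\exp(-c\,\epsilon^{4d}n)
\]
(Theorem \ref{thm:ldt}). We deduce that changing the matrices and the probabilities by at most $\delta\leq1/2$, within the same bounds, changes $\lambda_1$ by at most
\[
C\,(\log 1/\delta)^{-1/(4d)}
\]
(Theorem \ref{thm:modulus}). Exterior powers give corresponding results for all the exponents. We do not use \cite{avila2023}, so this is also a new and short proof of its finitely supported case.

The constants are effective. Hence a single random product of length $O(\epsilon^{-4d}\log(2/\omega))$ estimates $\lambda_1$ to within $\epsilon$ with probability at least $1-\omega$, and the length can be chosen without knowing anything about invariant subspaces. By contrast, if singular matrices are allowed, it is undecidable even whether $\lambda_1=-\infty$ \cite{tsitsiklis1997}.

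Our second contribution concerns the case $\lambda_1>\lambda_2$. There we prove that $\lambda_1$ is H\"older continuous, with constants that depend only on $d$, $\alpha$, $\beta$, and a lower bound on the gap (Theorem \ref{thm:holder}). For finite support this improves on the results above even when $d=2$: it makes the pointwise estimate of \cite{tall2020} locally uniform, and it replaces the modulus of \cite{duarte2020} by a power of $\delta$.

There are two limitations. First, we do not treat the general compactly supported distributions covered by \cite{avila2023,tall2020}, because our argument uses the lower bound $\alpha$. Some dependence on $\alpha$ is necessary, as Kifer's example \cite{kifer1982} shows: a product of copies of $\operatorname{diag}(2,1/2)$ has exponent $\log 2$, but the exponent drops to $0$ if the coordinate swap is inserted with any positive probability. Second, we do not determine the best power of the logarithm. It lies between $1/(4d)$ and $1$ (Lemma \ref{lemma:example}).

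\subsection{Overview of structural result}

We measure vectors in a way that is adapted to the random product. For small $q>0$, let $r_q$ be the exponential growth rate of $\E\|W_n\|^q$. As in the work of Guivarc'h and Le Page \cite{guivarch2016}, there is a function $N(x)=\int|\phi(x)|^q\,d\nu(\phi)$, an average over linear forms $\phi$, for which $r_q^{-n}N(W_nx)$ is a martingale. We have no control over how $N$ compares with the Euclidean norm. Our structural result says that $N$ nevertheless varies slowly along every orbit.

\begin{theorem}[Informal version of Theorem \ref{thm:structural}]
\label{thm:informal}
Let $a=q^{1/(3d)}$. Every product of at most $a/q$ of the matrices changes the value of $N$, at every vector, by a factor $1\pm O(a)$.
\end{theorem}

A random variable with mean $1$ that lies within $O(a)$ of $1$ has expected logarithm $-O(a^2)$. Over $a/q$ steps, the typical growth of $\log N$ therefore falls short of the rate $\log r_q$ by only $O(aq)$ per step. It follows that $q^{-1}\log r_q$ is within $O(a)$ of $\lambda_1$. This reduces the problem to $r_q$, which is much easier to handle; its continuity is due to Feng and Shmerkin \cite{feng2014} and Morris \cite{morris2016}.

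The proof of Theorem \ref{thm:informal} has two steps. The first is Lemma \ref{lemma:coordinates}. We pass to the $D$-th symmetric tensor power, of dimension $m\leq(D+1)^{d-1}$, where $N$ is described by an honest norm up to a factor $m^{1/D}$. Tensor powers were used to approximate norms by Barvinok \cite{barvinok2003}. We build our norm from a basis of maximum volume, that is, from Fekete points. Maximality prevents the matrices from shrinking these points in aggregate, and the martingale property then prevents them from expanding any one of them. The resulting bound on $\log N$ grows by about $\sqrt{qm}$ per factor. Summed over $a/q$ factors, this is far too large.

The second step is Lemma \ref{lemma:noncancel}, our analogue of \eqref{eq:bb}. Inequality \eqref{eq:bb} can be read as a statement about products of diagonal $m\times m$ matrices. We show that long products of arbitrary matrices are also controlled by products of fewer than $m$ factors, in every norm, with a loss that does not depend on the norm. As a result, the cost $\sqrt{qm}$ is paid only $m$ times, and each further factor costs $O(q)$. We use the lemma a second time, together with the recursion over blocks from \cite{bresler2020}, to compare $\E\|W_n\|^q$ with $r_q^n$.

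\section{Preliminaries and notation}
\label{sec:prelim}

We write $[k]=\{1,\dots,k\}$. Vector spaces are complex and finite-dimensional, which includes the case of real matrices. The Euclidean norm is $|x|$, its operator norm is $\|A\|$, and the singular values of $A$ are $\sigma_1(A)\geq\sigma_2(A)\geq\cdots$. For a word $w=(i_1,\dots,i_n)$ over $[k]$, let $|w|=n$ and $A_w=A_{i_n}\cdots A_{i_1}$. The empty word gives the identity.

\begin{definition}
A \textnormal{system} consists of matrices $A_1,\dots,A_k\in GL_d(\CC)$ and a probability vector $(p_1,\dots,p_k)$. It is \textnormal{$(\alpha,\beta)$-bounded} if $p_i\geq\alpha>0$ and $\|A_i^{\pm1}\|\leq e^\beta$ for all $i$. The \textnormal{distance} between two systems with the same $d$ and $k$ is
\[\max_{i\in[k]}\max\left(\|A_i-A_i'\|,\,|p_i-p_i'|\right).\]
\end{definition}

Unless stated otherwise, systems are $(\alpha,\beta)$-bounded and $d\geq2$. A one-dimensional system can be regarded as a system of scalar $2\times2$ matrices. Note that $k\leq1/\alpha$. The letters $C$ and $c$ denote positive constants that depend only on $d,\alpha,\beta$ and may change from line to line.

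Let $W_n=A_w$, where the $n$ letters of $w$ are independent with law $(p_i)$, and let
\[L_n=\E\log\|W_n\|,\qquad \lambda_j=\lim_{n\to\infty}\tfrac1n\E\log\sigma_j(W_n).\]
By subadditivity, $\lambda_1=\inf_n L_n/n$. The sum $\lambda_1+\dots+\lambda_j$ is the top exponent of the exterior powers $\wedge^jA_i$, which form an $(\alpha,j\beta)$-bounded system of dimension $\binom dj$. For $q\in(0,1]$, let $r_q=\lim_n(\E\|W_n\|^q)^{1/n}$. Submultiplicativity and Jensen's inequality give
\begin{equation}
\label{eq:r}
\E\|W_n\|^q\geq r_q^n,\qquad -q\beta\leq q\lambda_1\leq\log r_q\leq q\beta.
\end{equation}

\begin{definition}
For $q\in(0,1]$, a \textnormal{$q$-seminorm} is a function $N\geq0$ on a vector space such that $N(tx)=|t|^qN(x)$ and $N(x+y)\leq N(x)+N(y)$. It is a \textnormal{$q$-norm} if it vanishes only at $0$. It is \textnormal{averaged} if
\[N(x)=\int|\phi(x)|^q\,d\nu(\phi)\]
for a probability measure $\nu$ on the linear forms $\phi$ of Euclidean norm $1$.
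\end{definition}

A $q$-seminorm is continuous, its zero set is a subspace, and it induces a $q$-norm on the quotient by that subspace. For a $q$-norm, the set $\{N=1\}$ is compact. An averaged $q$-seminorm on $\CC^d$ satisfies $N(x)\leq|x|^q$. It also satisfies $\sum_jN(e_j)\geq1$ for the standard basis, because $\sum_j|\phi(e_j)|^q\geq\sum_j|\phi(e_j)|^2=1$.

We will use one standard fact from linear algebra. Let $Z$ be a compact set that spans an $m$-dimensional space. A \textit{maximum-volume basis} of $Z$ is a tuple $z_1,\dots,z_m\in Z$ that maximizes $|\det(z_1,\dots,z_m)|$. By Cramer's rule, every element of $Z$ has coordinates of modulus at most $1$ in such a basis.

\section{Large deviations and continuity without irreducibility}
\label{sec:main}

Our results rest on Theorem \ref{thm:structural}. Its proof is outlined in Section \ref{sec:structural} and given in full in Appendix \ref{app:structural}.

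\begin{theorem}
\label{thm:structural}
Let $q\in(0,1]$, and let $N$ be an averaged $q$-seminorm on $\CC^d$ such that
\begin{equation}
\label{eq:super}
\sum_{i=1}^kp_iN(A_ix)\leq e^{q\beta}N(x)\quad\text{for all }x.
\end{equation}
Then, for every word $w$ and every $x$ with $N(x)>0$, we have $N(A_wx)>0$ and
\[\left|\log N(A_wx)-\log N(x)\right|\leq C\left(q^{1/(3d)}+q|w|\right).\]
\end{theorem}

Lemma \ref{lemma:eigen} supplies the function to which we apply the theorem. It is a standard construction (cf.\ \cite{guivarch2016}), which we include to make clear that it needs no irreducibility. Lemma \ref{lemma:positive} bounds the positive moments of $\|W_n\|$. Both are proved in Appendix \ref{app:main}.

\begin{lemma}
\label{lemma:eigen}
For every $q\in(0,1]$ there is an averaged $q$-seminorm $N$ with $\sum_ip_iN(A_ix)=r_qN(x)$ for all $x$.
\end{lemma}

\begin{lemma}
\label{lemma:positive}
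Let $K=2d\log_2(8d^5)$. For all $q\in(0,1]$ and $n\geq0$,
\[\E\|W_n\|^q\leq C(1+qn)^Kr_q^n.\]
\end{lemma}

The negative moments are where cancellation between different parts of the product could do harm. Theorem \ref{thm:structural} rules this out.

\begin{theorem}
\label{thm:negative}
There is a constant $C_1=C_1(d,\alpha,\beta)\geq1$ such that, for all $q\in(0,1]$ and $n\geq0$,
\[\E\|W_n\|^{-q}\leq C\,r_q^{-n}\exp\left(C_1q^{1+1/(3d)}n\right)\qquad\text{and}\qquad 0\leq\frac{\log r_q}{q}-\lambda_1\leq C_1q^{1/(3d)}.\]
\end{theorem}
\begin{proof}
Take $N$ from Lemma \ref{lemma:eigen}. It satisfies \eqref{eq:super} by \eqref{eq:r}. Put $a=q^{1/(3d)}$ and $\ell=\lceil a/q\rceil\leq2a/q$. For $t\leq\ell$ and any $x$ with $N(x)>0$, consider
\[Y=\frac{N(W_tx)}{r_q^tN(x)}.\]
We have $\E Y=1$. By Theorem \ref{thm:structural} and \eqref{eq:r}, we always have $|\log Y|\leq Ca$. Since $a\leq1$, this gives $Y+Y^{-1}-2\leq C_1a^2$ for a suitable $C_1\geq1$. Hence $\E Y^{-1}\leq\exp(C_1a^2)$.

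Cut $W_n$ into $\lceil n/\ell\rceil\leq1+qn/a$ independent blocks of length at most $\ell$. The bound above holds for every starting vector, so conditioning on the blocks one at a time gives
\[\E\,\frac{N(x)}{N(W_nx)}\leq r_q^{-n}\exp\left(C_1+C_1aqn\right).\]
Choose a standard basis vector $x$ with $N(x)\geq1/d$. As $N(W_nx)\leq\|W_n\|^q$, the first claim follows. Jensen's inequality gives $e^{-qL_n}\leq\E\|W_n\|^{-q}$. Taking logarithms, dividing by $qn$, and letting $n\to\infty$ proves the upper bound in the second claim. The lower bound is part of \eqref{eq:r}.
\end{proof}

Markov's inequality turns the two moment bounds into Theorem \ref{thm:ldt}. Comparing two systems at a length of order $\log(1/\delta)$ then gives Theorem \ref{thm:modulus}. The calculations are in Appendix \ref{app:main}.

\begin{theorem}
\label{thm:ldt}
For every $(\alpha,\beta)$-bounded system, every $n\geq1$, and every $\epsilon\in(0,1]$,
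\[\PP\left(\left|\tfrac1n\log\|W_n\|-\lambda_1\right|>\epsilon\right)\leq C\exp(-c\,\epsilon^{4d}n).\]
In particular, $0\leq L_n/n-\lambda_1\leq Cn^{-1/(4d)}$.
\end{theorem}

\begin{theorem}
\label{thm:modulus}
Consider two $(\alpha,\beta)$-bounded systems at distance at most $\delta\in(0,1/2]$, with exponents $\lambda_j$ and $\lambda_j'$. Then
\[|\lambda_1-\lambda_1'|\leq C\,(\log1/\delta)^{-1/(4d)}.\]
The same bound holds for every $|\lambda_j-\lambda_j'|$, with $1/(4d)$ replaced by $2^{-d-2}$.
\end{theorem}

\section{Proof outline of structural result}
\label{sec:structural}

This section states the three lemmas behind Theorem \ref{thm:structural}; Appendix \ref{app:structural} proves them. The zero set of $N$ is an invariant subspace, so after passing to a quotient we may suppose that $N$ is a $q$-norm on a space of dimension at most $d$. For an integer $D\geq1$, let $V$ be the span of the tensors $x^{\otimes D}$, let $m=\dim V\leq(D+1)^{d-1}$, and let $B_i$ be the restriction of $A_i^{\otimes D}$ to $V$. In the Euclidean norm, $\|B_i^{\pm1}\|\leq e^{D\beta}$.

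Lemma \ref{lemma:coordinates} replaces $N$ by a norm on $V$ and bounds the effect of a single matrix. We use the same symbol for a norm and its operator norm.

\begin{lemma}
\label{lemma:coordinates}
Let $N$ be an averaged $q$-norm that satisfies \eqref{eq:super}, and let $\gamma=q\beta+2\sqrt{q\beta m/\alpha}$. Then there is a norm $\|\cdot\|_*$ on $V$ such that, for all $x$ and $i$,
\[m^{-1}N(x)^D\leq\|x^{\otimes D}\|_*^q\leq mN(x)^D\qquad\text{and}\qquad\|B_i\|_*\leq me^{\gamma D/q}.\]
\end{lemma}

Lemma \ref{lemma:noncancel} is the general non-cancellation statement. Given linear maps $T_1,\dots,T_k$ and a $q$-seminorm $N$, define the $q$-seminorm $\cT N(x)=\sum_iN(T_ix)$, so that $\cT^nN(x)=\sum_{|w|=n}N(T_wx)$.

\begin{lemma}
\label{lemma:noncancel}
Let $T_1,\dots,T_k$ be linear maps on a space of dimension $m$, let $q\in(0,1]$, and let $N$ be any $q$-seminorm. Suppose that $\limsup_n(\cT^nN(x))^{1/n}\leq1$ for every $x$. Then, for all $n$ and $x$,
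\[\cT^nN(x)\leq3\,(8m^5)^n\max_{0\leq t<m}\cT^tN(x).\]
\end{lemma}

As in \eqref{eq:bb}, the loss does not depend on $x$, on $N$, or on the maps. Unlike in \eqref{eq:bb}, the short products need not be subproducts of the long one. The exact version of the lemma, in which the right-hand side is zero, is the classical equivalence theorem for linear automata \cite{paz1971}. Our proof diagonalizes two norms simultaneously and finds that the maps are nearly triangular. That device is from Bochi's inequality for the joint spectral radius \cite{bochi2003}; see also \cite{morris2016,breuillard2021}.

Lemma \ref{lemma:words} applies this result to the matrices $B_i$ and to their inverses. The point is that $b$, which will be very large, is raised to the power $m$ instead of $|w|$.

\begin{lemma}
\label{lemma:words}
Let $B_1,\dots,B_k$ be invertible maps on a Euclidean space of dimension $m$, with $\|B_i^{\pm1}\|\leq\kappa$. Suppose that $\|B_i\|_*\leq b$ for some other norm and some $b\geq1$. Let $\Theta=8m^5k\kappa$. Then, for every word $w$,
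\[\|B_w^{\pm1}\|_*\leq9\,\Theta^{|w|+2m^2}\,b^m.\]
\end{lemma}

Together, Lemmas \ref{lemma:coordinates} and \ref{lemma:words} bound the change in $\log N$ along $w$ by a constant times
\[\frac{\log m}{D}+\sqrt{qm^3}+qm^2+q|w|.\]
Taking $D$ close to $q^{-1/(3d-1)}$ yields Theorem \ref{thm:structural}.

\section{H\"older continuity when the top exponent is simple}
\label{sec:holder}

The logarithm in Theorem \ref{thm:modulus} cannot be removed. Lemma \ref{lemma:example} shows this with a family of the type studied by Derrida and Hilhorst \cite{derrida1983}. The phenomenon is known, and we give a short proof in Appendix \ref{app:holder} for completeness. Adding an identity block gives an example in every dimension.

\begin{lemma}
\label{lemma:example}
For $\delta\in[0,1/2]$, consider the $(1/2,\log4)$-bounded system with the two matrices
\[\begin{pmatrix}2&\delta\\ \delta&1/2\end{pmatrix},\qquad\begin{pmatrix}1/2&\delta\\ \delta&2\end{pmatrix}.\]
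Its top exponent is $0$ when $\delta=0$, and is at least $1/(32\log(1/\delta))$ when $\delta>0$.
\end{lemma}

In this example $\lambda_1=\lambda_2$ at $\delta=0$. We now show that such a tie is the only obstruction to H\"older continuity. Instead of $L_n/n$ we use the increments $L_{n+1}-L_n$, which converge quickly once $W_n$ is close to having rank one. Passing from large deviations to H\"older continuity is a known strategy \cite{goldstein2001,duarte2016}, usually carried out with the Avalanche Principle. Here the elementary Lemma \ref{lemma:second} suffices.

\begin{lemma}
\label{lemma:second}
For every $n\geq0$,
\[|L_{n+2}-2L_{n+1}+L_n|\leq4e^{4\beta}\,\E\left[\frac{\sigma_2(W_n)}{\sigma_1(W_n)}\right].\]
\end{lemma}

When $\lambda_1>\lambda_2$, Theorem \ref{thm:ldt} makes the right-hand side exponentially small, uniformly over systems. This leads to Theorem \ref{thm:holder}. Both proofs are in Appendix \ref{app:holder}.

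\begin{theorem}
\label{thm:holder}
For every $g>0$ there are $C_g,\eta>0$, depending only on $d,\alpha,\beta,g$, with the following property. If two $(\alpha,\beta)$-bounded systems are at distance at most $\delta$, and one of them has $\lambda_1-\lambda_2\geq g$, then
\[|\lambda_1-\lambda_1'|\leq C_g\,\delta^\eta.\]
\end{theorem}

Applied to exterior powers, the theorem shows that $\lambda_1+\dots+\lambda_j$ is locally H\"older continuous wherever $\lambda_j>\lambda_{j+1}$. The sum of all the exponents is $\sum_ip_i\log|\det A_i|$, which is smooth. Hence every simple Lyapunov exponent is locally H\"older continuous.

\begin{thebibliography}{99}

\bibitem{avila2023}
Artur Avila, Alex Eskin, and Marcelo Viana.
\newblock Continuity of the Lyapunov exponents of random matrix products.
\newblock {\em arXiv:2305.06009}, 2023.

\bibitem{barvinok2003}
Alexander Barvinok.
\newblock Approximating a norm by a polynomial.
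\newblock In {\em Geometric Aspects of Functional Analysis}, Lecture Notes in Mathematics 1807. Springer, 2003.

\bibitem{bochi2003}
Jairo Bochi.
\newblock Inequalities for numerical invariants of sets of matrices.
\newblock {\em Linear Algebra and its Applications}, 368:71--81, 2003.

\bibitem{bocker2017}
Carlos Bocker-Neto and Marcelo Viana.
\newblock Continuity of Lyapunov exponents for random two-dimensional matrices.
\newblock {\em Ergodic Theory and Dynamical Systems}, 37, 2017.

\bibitem{bresler2020}
Guy Bresler and Rares-Darius Buhai.
\newblock Learning restricted Boltzmann machines with sparse latent variables.
\newblock {\em arXiv:2006.04166}, 2020.

\bibitem{breuillard2021}
Emmanuel Breuillard.
\newblock On the joint spectral radius.
\newblock {\em arXiv:2103.09089}, 2021.

\bibitem{derrida1983}
Bernard Derrida and Henk Hilhorst.
\newblock Singular behaviour of certain infinite products of random $2\times2$ matrices.
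\newblock {\em Journal of Physics A}, 16, 1983.

\bibitem{duarte2016}
Pedro Duarte and Silvius Klein.
\newblock {\em Lyapunov Exponents of Linear Cocycles: Continuity via Large Deviations}.
\newblock Atlantis Press, 2016.

\bibitem{duarte2020}
Pedro Duarte and Silvius Klein.
\newblock Large deviations for products of random two dimensional matrices.
\newblock {\em Communications in Mathematical Physics}, 375, 2020.

\bibitem{duarte2019}
Pedro Duarte, Silvius Klein, and Manuel Santos.
\newblock A random cocycle with non H\"older Lyapunov exponent.
\newblock {\em Discrete and Continuous Dynamical Systems}, 39, 2019.

\bibitem{feng2014}
De-Jun Feng and Pablo Shmerkin.
\newblock Non-conformal repellers and the continuity of pressure for matrix cocycles.
\newblock {\em Geometric and Functional Analysis}, 24, 2014.

\bibitem{furstenberg1960}
Harry Furstenberg and Harry Kesten.
\newblock Products of random matrices.
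\newblock {\em Annals of Mathematical Statistics}, 31, 1960.

\bibitem{furstenberg1983}
Harry Furstenberg and Yuri Kifer.
\newblock Random matrix products and measures on projective spaces.
\newblock {\em Israel Journal of Mathematics}, 46, 1983.

\bibitem{goldstein2001}
Michael Goldstein and Wilhelm Schlag.
\newblock H\"older continuity of the integrated density of states for quasi-periodic Schr\"odinger equations and averages of shifts of subharmonic functions.
\newblock {\em Annals of Mathematics}, 154, 2001.

\bibitem{guivarch2016}
Yves Guivarc'h and \'Emile Le Page.
\newblock Spectral gap properties for linear random walks and Pareto's asymptotics for affine stochastic recursions.
\newblock {\em Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 52, 2016.

\bibitem{hennion1984}
Hubert Hennion.
\newblock Loi des grands nombres et perturbations pour des produits r\'eductibles de matrices al\'eatoires ind\'ependantes.
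\newblock {\em Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 67, 1984.

\bibitem{kifer1982}
Yuri Kifer.
\newblock Perturbations of random matrix products.
\newblock {\em Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 61, 1982.

\bibitem{lepage1982}
\'Emile Le Page.
\newblock Th\'eor\`emes limites pour les produits de matrices al\'eatoires.
\newblock In {\em Probability Measures on Groups}, Lecture Notes in Mathematics 928. Springer, 1982.

\bibitem{lepage1989}
\'Emile Le Page.
\newblock R\'egularit\'e du plus grand exposant caract\'eristique des produits de matrices al\'eatoires ind\'ependantes et applications.
\newblock {\em Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 25, 1989.

\bibitem{morris2016}
Ian D. Morris.
\newblock An inequality for the matrix pressure function and applications.
\newblock {\em Advances in Mathematics}, 302, 2016.

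\bibitem{paz1971}
Azaria Paz.
\newblock {\em Introduction to Probabilistic Automata}.
\newblock Academic Press, 1971.

\bibitem{tall2020}
El Hadji Yaya Tall and Marcelo Viana.
\newblock Moduli of continuity for the Lyapunov exponents of random $GL(2)$-cocycles.
\newblock {\em Transactions of the American Mathematical Society}, 373, 2020.

\bibitem{tsitsiklis1997}
John N. Tsitsiklis and Vincent D. Blondel.
\newblock The Lyapunov exponent and joint spectral radius of pairs of matrices are hard---when not impossible---to compute and to approximate.
\newblock {\em Mathematics of Control, Signals, and Systems}, 10, 1997.

\end{thebibliography}

\newpage
\appendix

\section{Proof of Theorem \ref{thm:structural}}
\label{app:structural}

\subsection{Proof of Lemma \ref{lemma:coordinates}}

\begin{proof}
Write $\hat x=x^{\otimes D}$. The set $Z=\{\hat x:N(x)=1\}$ is compact and spans $V$. Let $\hat x_1,\dots,\hat x_m$, with $N(x_j)=1$, be a maximum-volume basis of $Z$, and define $\|\sum_jc_j\hat x_j\|_*=\sum_j|c_j|$.

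\textbf{Comparison with $N$:} Elements of $Z$ have coordinates of modulus at most $1$. By homogeneity,
\begin{equation}
\label{eq:upper}
\|\hat x\|_*\leq mN(x)^{D/q}.
\end{equation}
Since $m^q\leq m$, this gives the claimed upper bound on $\|\hat x\|_*^q$. For the lower bound, let $\nu$ be the measure that represents $N$, and define a $q$-seminorm on $V$ by
\[\hat N(z)=\int|(\phi_1\otimes\dots\otimes\phi_D)(z)|^q\,d\nu(\phi_1)\cdots d\nu(\phi_D).\]
Then $\hat N(\hat x)=N(x)^D$. If $\hat x=\sum_jc_j\hat x_j$, subadditivity of $\hat N$ gives $N(x)^D\leq\sum_j|c_j|^q\leq m\|\hat x\|_*^q$.

\textbf{Bound on $B_i$:} For each $i$, the $m$ vectors $N(A_ix_j)^{-D/q}B_i\hat x_j$ belong to $Z$. Their determinant is no larger in modulus than that of the basis, so
\[\prod_{j=1}^mN(A_ix_j)^{D/q}\geq|\det B_i|\geq e^{-D\beta m}.\]
Let $y_{i,j}=e^{-q\beta}N(A_ix_j)>0$. The last inequality says that $\sum_j\log y_{i,j}\geq-2q\beta m$ for each $i$. Assumption \eqref{eq:super} says that $\sum_ip_iy_{i,j}\leq1$ for each $j$. Therefore
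\[\sum_{i=1}^k\sum_{j=1}^mp_i\left(y_{i,j}-1-\log y_{i,j}\right)\leq2q\beta m.\]
Every summand is non-negative, and $y-1-\log y\geq\frac12(\log y)^2$ for $y\geq1$. As $p_i\geq\alpha$, we obtain $\log y_{i,j}\leq2\sqrt{q\beta m/\alpha}$, that is, $N(A_ix_j)\leq e^\gamma$. By \eqref{eq:upper},
\[\|B_i\|_*=\max_j\|B_i\hat x_j\|_*\leq me^{\gamma D/q}.\qedhere\]
\end{proof}

\subsection{Proof of Lemma \ref{lemma:noncancel}}

We first record that a $q$-norm is close to the $q$-th power of a Hermitian norm, uniformly in $q$.

\begin{lemma}
\label{lemma:hermitian}
For every $q$-norm $N$ on a space of dimension $m$, there is a Hermitian norm $|\cdot|'$ such that
\[(|x|')^q\leq N(x)\leq m^{3/2}(|x|')^q.\]
\end{lemma}
\begin{proof}
Let $c_1,\dots,c_m$ be the coordinates of $x$ in a maximum-volume basis of $\{N=1\}$. Then $\max_j|c_j|^q\leq N(x)\leq\sum_j|c_j|^q$. Take $|x|'=(\frac1m\sum_j|c_j|^2)^{1/2}$, and use $|x|'\leq\max_j|c_j|\leq\sqrt m\,|x|'$.
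\end{proof}

\begin{proof}[Proof of Lemma \ref{lemma:noncancel}]
Let $\theta=1/(8m^5)$, and define
\[N'=\sum_{n\geq0}\theta^n\cT^nN,\qquad N''=\sum_{n\geq0}2^{-n}\cT^nN.\]
Both series converge by assumption. They define $q$-seminorms that satisfy
\[\cT N'\leq\theta^{-1}N',\qquad\cT N''\leq2N''.\]
The two have the same zero set. This subspace is invariant under each $T_i$, and $N$ vanishes on it. We pass to the quotient, so that $N'$ and $N''$ become $q$-norms on a space of dimension $m'\leq m$. If $m'=0$ there is nothing to prove.

Let $|\cdot|'$ and $|\cdot|''$ be the Hermitian norms that Lemma \ref{lemma:hermitian} assigns to $N'$ and $N''$. Choose a basis $v_1,\dots,v_{m'}$ that is orthonormal for the first and orthogonal for the second, ordered so that $|v_1|''\leq\dots\leq|v_{m'}|''$. Write $T_i=U_i+E_i$, where
\[U_iv_j\in\operatorname{span}(v_1,\dots,v_{j-1}),\qquad E_iv_j\in\operatorname{span}(v_j,\dots,v_{m'}).\]
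The maps $U_i$ are strictly upper triangular, so any product of $m$ of them is zero.

We now bound the maps $E_i$ independently of $\theta$. By the ordering and the orthogonality of the basis,
\[|E_iv_j|'\leq\frac{|E_iv_j|''}{|v_j|''}\leq\frac{|T_iv_j|''}{|v_j|''}.\]
Hence
\[\sum_iN'(E_iv_j)\leq m^{3/2}\,\frac{\cT N''(v_j)}{(|v_j|'')^q}\leq m^{3/2}\,\frac{2N''(v_j)}{(|v_j|'')^q}\leq2m^3.\]
If $x=\sum_jc_jv_j$, then $|c_j|^q\leq(|x|')^q\leq N'(x)$. Subadditivity therefore gives
\[\sum_iN'(E_ix)\leq2m^4N'(x),\qquad\sum_iN'(U_ix)\leq(\theta^{-1}+2m^4)N'(x).\]

Since $U_{i_m}\cdots U_{i_1}=0$, we have the telescoping identity
\[T_{i_m}\cdots T_{i_1}=\sum_{t=1}^mT_{i_m}\cdots T_{i_{t+1}}E_{i_t}U_{i_{t-1}}\cdots U_{i_1}.\]
Apply both sides to $x$, take $N'$, and sum over $i_m,\dots,i_1$ in that order. Using $2m^4\theta=1/(4m)$, we get
\[\theta^m\cT^mN'(x)\leq\sum_{t=1}^m\frac1{4m}\left(1+\frac1{4m}\right)^{t-1}N'(x)\leq(e^{1/4}-1)N'(x)\leq\frac12N'(x).\]
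On the other hand, $N'=\sum_{t<m}\theta^t\cT^tN+\theta^m\cT^mN'$. We conclude that
\[\theta^n\cT^nN(x)\leq N'(x)\leq2\sum_{t<m}\theta^t\cT^tN(x)\leq3\max_{t<m}\cT^tN(x).\qedhere\]
\end{proof}

\subsection{Proof of Lemma \ref{lemma:words}}

\begin{proof}
Note that $\kappa\geq1$. Apply Lemma \ref{lemma:noncancel} with $q=1$, $N=\|\cdot\|_*$, and $T_i=B_i/(k\kappa)$. Its hypothesis holds because $\sum_{|w|=n}|T_wz|\leq|z|$ and all norms are equivalent. There are $k^t$ words of length $t$, so $\cT^tN(z)\leq\max_{|u|=t}\|B_uz\|_*$. We obtain
\begin{equation}
\label{eq:forward}
\|B_w\|_*\leq3\,\Theta^{|w|}\max_{|u|<m}\|B_u\|_*\leq3\,\Theta^{|w|}b^m.
\end{equation}
The same argument with $T_i=B_i^{-1}/(k\kappa)$ gives
\begin{equation}
\label{eq:backward}
\|B_w^{-1}\|_*\leq3\,\Theta^{|w|}\max_{|u|<m}\|B_u^{-1}\|_*.
\end{equation}

It remains to bound the maximum in \eqref{eq:backward}. The eigenvalues $\mu_1,\dots,\mu_m$ of $B_i$ have modulus at least $1/\kappa$, and $\prod_j(I-B_i/\mu_j)=0$ by the Cayley--Hamilton theorem. Thus $B_i^{-1}$ is a polynomial in $B_i$ of degree less than $m$, and the moduli of its coefficients sum to at most $(1+\kappa)^m\leq\Theta^m$. For $|u|<m$, it follows that $B_u^{-1}$ is a linear combination of products $B_v$ with $|v|\leq m^2$, with coefficients whose moduli sum to at most $\Theta^{m^2}$. By \eqref{eq:forward}, $\|B_u^{-1}\|_*\leq3\,\Theta^{2m^2}b^m$. Substituting into \eqref{eq:backward} finishes the proof.
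\end{proof}

\subsection{Combining the lemmas}

\begin{proof}[Proof of Theorem \ref{thm:structural}]
Let $V_0=\{N=0\}$. By \eqref{eq:super}, $A_iV_0\subseteq V_0$ for every $i$, and equality holds because $A_i$ is invertible. In particular, $N(x)>0$ implies $N(A_wx)>0$. Almost every form $\phi$ in the representation of $N$ vanishes on $V_0$, so $N$ induces an averaged $q$-norm on $\CC^d/V_0$. In the quotient Euclidean norm, the induced maps and their inverses still have norm at most $e^\beta$. We may therefore work in the quotient, whose dimension is at most $d$.

Let $D=\lfloor q^{-1/(3d-1)}\rfloor\geq1$, and take $\|\cdot\|_*$ from Lemma \ref{lemma:coordinates}. For every $x$,
\[N(A_w^{\pm1}x)^D\leq m\,\|B_w^{\pm1}x^{\otimes D}\|_*^q\leq m^2\,\|B_w^{\pm1}\|_*^q\,N(x)^D.\]
Use the plus sign at $x$ and the minus sign at $A_wx$. Lemma \ref{lemma:words}, with $\kappa=e^{D\beta}$ and $b=me^{\gamma D/q}$, then gives
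\[\left|\log\frac{N(A_wx)}{N(x)}\right|\leq\frac{2\log m}{D}+\frac qD\Big(\log9+(|w|+2m^2)\log\Theta+m\log m\Big)+m\gamma.\]
We have $m\leq(2D)^{d-1}$ and $k\leq1/\alpha$, so $\log\Theta\leq CD$. By the definition of $\gamma$, the right-hand side is at most
\[C\left(\frac{\log(2D)}{D}+\sqrt{qm^3}+qm^2+q|w|\right).\]
Since $q\leq D^{-(3d-1)}$, we have $qm^2\leq qm^3\leq CD^{-2}$. Since $\frac12q^{-1/(3d-1)}\leq D\leq1/q$, the first three terms sum to at most $Cq^{1/(3d-1)}\log(2/q)\leq Cq^{1/(3d)}$.
\end{proof}

\section{Proofs of Theorems \ref{thm:ldt} and \ref{thm:modulus}}
\label{app:main}

\subsection{Proof of Lemma \ref{lemma:eigen}}

\begin{proof}
Let $N_0(x)=\sum_{j=1}^d|x_j|^q$. Normalizing the rows of $W_n$ shows that $\E N_0(W_nx)=\int|\phi(x)|^q\,d\nu_n(\phi)$, where $\nu_n$ is a measure on unit linear forms with total mass
\[a_n=\E\sum_{j=1}^d|e_j^TW_n|^q\in\big[\E\|W_n\|^q,\ d\,\E\|W_n\|^q\big].\]
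Hence $a_n^{1/n}\to r_q$, and $a_n\geq r_q^n$ by \eqref{eq:r}. The sum $Z(s)=\sum_{n\geq0}s^{-n}a_n$ is thus finite for $s>r_q$ and tends to infinity as $s\downarrow r_q$.

Let $N^{(s)}$ be the averaged $q$-seminorm of the probability measure $Z(s)^{-1}\sum_ns^{-n}\nu_n$. Shifting the index of summation gives
\[\sum_ip_iN^{(s)}(A_ix)=s\left(N^{(s)}(x)-\frac{N_0(x)}{Z(s)}\right).\]
The unit sphere is compact, so these measures converge weakly along some sequence $s\downarrow r_q$. The limit defines the required $N$.
\end{proof}

\subsection{Proof of Lemma \ref{lemma:positive}}

Following \cite{bresler2020}, we make the loss in Lemma \ref{lemma:noncancel} polynomial by treating a block of factors as a single factor and recursing.

\begin{lemma}
\label{lemma:blocks}
In the setting of Lemma \ref{lemma:noncancel}, let $K=2m\log_2(8m^5)$. For all integers $n\geq0$ and $\ell\geq1$,
\[\cT^nN(x)\leq(2+2n/\ell)^K\max_{0\leq t<m\ell}\cT^tN(x).\]
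\end{lemma}
\begin{proof}
For an integer $h\geq1$, let $G(h)=\max_{t<mh}\cT^tN(x)$. Every non-negative integer below $2mh$ has the form $jh+s$ with $0\leq j<2m$ and $0\leq s<h$. Apply Lemma \ref{lemma:noncancel} to the family $(T_w)_{|w|=h}$ and the $q$-seminorm $\cT^sN$. This gives
\[\cT^{jh+s}N(x)\leq3\,(8m^5)^{2m-1}\max_{t<m}\cT^{th+s}N(x)\leq2^KG(h).\]
Hence $G(2h)\leq2^KG(h)$. Let $i\geq0$ be the least integer with $2^i\ell>n$. Then $2^i\leq2+2n/\ell$ and $\cT^nN(x)\leq G(2^i\ell)\leq2^{iK}G(\ell)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemma:positive}]
Take $T_i=(p_i/r_q)^{1/q}A_i$ and $N(x)=|x|^q$, so that $\cT^nN(x)=r_q^{-n}\E|W_nx|^q$. The hypothesis of Lemma \ref{lemma:noncancel} holds by the definition of $r_q$. Let $\ell=\lceil1/q\rceil\leq2/q$. For a unit vector $x$ and $t<d\ell$, \eqref{eq:r} gives $\cT^tN(x)\leq e^{2q\beta t}\leq e^{4\beta d}$. By Lemma \ref{lemma:blocks},
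\[\E\|W_n\|^q\leq\sum_{j=1}^d\E|W_ne_j|^q\leq d\,e^{4\beta d}(2+2qn)^Kr_q^n.\qedhere\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:ldt}}

\begin{proof}
Let $q=(\epsilon/(2C_1))^{3d}$, so that $C_1q^{1/(3d)}=\epsilon/2$. By Theorem \ref{thm:negative}, $q\lambda_1\leq\log r_q\leq q(\lambda_1+\epsilon/2)$. Markov's inequality, with Lemma \ref{lemma:positive} and Theorem \ref{thm:negative}, gives
\begin{align*}
\PP\big(\log\|W_n\|>n(\lambda_1+\epsilon)\big)&\leq e^{-qn(\lambda_1+\epsilon)}\,\E\|W_n\|^q\leq C(1+qn)^Ke^{-\epsilon qn/2},\\
\PP\big(\log\|W_n\|<n(\lambda_1-\epsilon)\big)&\leq e^{qn(\lambda_1-\epsilon)}\,\E\|W_n\|^{-q}\leq Ce^{-\epsilon qn/2}.
\end{align*}
Since $1+qn\leq\epsilon^{-1}(1+\epsilon qn)$, the sum of the two probabilities is at most
\[C\epsilon^{-K}e^{-\epsilon qn/4}=C\epsilon^{-K}\exp(-c_0\epsilon^{3d+1}n),\qquad c_0=\tfrac14(2C_1)^{-3d}.\]
Let $\tau=\epsilon^{4d}n$. As $d\geq2$, we have $\epsilon^{3d+1}n\geq\tau/\epsilon$, so the last bound is at most $C\exp((K-c_0\tau)/\epsilon)$. If $c_0\tau\geq2K$, this is at most $Ce^{-c_0\tau/2}$. Otherwise $e^Ke^{-c_0\tau/2}\geq1$, and the claim is trivial.

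For the final statement, the random variable $|\frac1n\log\|W_n\|-\lambda_1|$ never exceeds $2\beta$. Its expectation is therefore at most
\[\int_0^1C\exp(-c\,\epsilon^{4d}n)\,d\epsilon+2\beta Ce^{-cn}\leq Cn^{-1/(4d)}.\qedhere\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:modulus}}

\begin{proof}
We first compare $L_n$ with the corresponding quantity $L_n'$ of the second system. For $|w|=n$, telescoping gives $\|A_w-A_w'\|\leq n\delta e^{n\beta}$. Both products have norm at least $e^{-n\beta}$, so the logarithms of their norms differ by at most $n\delta e^{2n\beta}$. These logarithms are bounded in absolute value by $n\beta$, and the two laws of $w$ differ by at most $nk\delta$ in $\ell_1$. Hence, for some $C_2=C_2(\alpha,\beta)\geq1$,
\begin{equation}
\label{eq:finite}
|L_n-L_n'|\leq n\delta e^{2n\beta}+n^2k\beta\delta\leq\delta e^{C_2n}.
\end{equation}
Take $n=\lceil\log(1/\delta)/(2C_2)\rceil$. By Theorem \ref{thm:ldt},
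\[|\lambda_1-\lambda_1'|\leq Cn^{-1/(4d)}+e^{C_2}\sqrt\delta\leq C\,(\log1/\delta)^{-1/(4d)}.\]

For the other exponents we may assume that $\delta$ is smaller than any fixed constant, since $|\lambda_j-\lambda_j'|\leq2\beta$. The $j$-th exterior powers of the two systems are $(\alpha,j\beta)$-bounded, have dimension at most $2^d$, and are at distance at most $C\delta$. Apply the bound just proved to their top exponents $\lambda_1+\dots+\lambda_j$ and $\lambda_1'+\dots+\lambda_j'$, and subtract the results for consecutive values of $j$.
\end{proof}

\section{Proofs for Section \ref{sec:holder}}
\label{app:holder}

\begin{proof}[Proof of Lemma \ref{lemma:example}]
Let $S_n$ be the number of occurrences of the first matrix minus the number of occurrences of the second among $n$ factors. When $\delta=0$, we have $\|W_n\|=2^{|S_n|}$, so $\lambda_1=0$.

Let $\delta>0$ and $h=\log(1/\delta)\geq\log2$. All entries are non-negative. The norm of a product is therefore at least the product of the entries along any one path of coordinates. Divide the factors into blocks of length $n+1$. In each block, use the first factor to move to the coordinate that the next $n$ factors favor, and then stay there. The first factor contributes at least $\delta$, and the others contribute a copy of $2^{|S_n|}$. By H\"older's inequality, $\E|S_n|\geq(\E S_n^2)^{3/2}/(\E S_n^4)^{1/2}\geq\sqrt{n/3}$. With $n=\lceil27h^2\rceil$, we get
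\[\lambda_1\geq\frac{\sqrt{n/3}\,\log2-h}{n+1}\geq\frac{h}{27h^2+2}\geq\frac1{32h}.\qedhere\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemma:second}]
Let $P$ and $Q$ be two further independent factors, and for a non-zero matrix $X$ let
\[F(X)=\log\|PXQ\|-\log\|PX\|-\log\|XQ\|+\log\|X\|.\]
Then $\E F(W_n)=L_{n+2}-2L_{n+1}+L_n$. Moreover, $F(X)=0$ whenever $X$ has rank one, because $\|uv^*\|=|u|\,|v|$.

Let $X$ be the leading term of a singular value decomposition of $W_n$, so that $\|X\|=\sigma_1(W_n)$ and $\|W_n-X\|=\sigma_2(W_n)$. Each of the four norms in $F$ is at least $e^{-2\beta}\sigma_1(W_n)$, both at $X$ and at $W_n$, and its two values differ by at most $e^{2\beta}\sigma_2(W_n)$. Hence $|F(W_n)|=|F(W_n)-F(X)|\leq4e^{4\beta}\sigma_2(W_n)/\sigma_1(W_n)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:holder}]
In this proof the constants may also depend on $g$. Since $|\lambda_1-\lambda_1'|\leq2\beta$, it suffices to consider $\delta>0$ smaller than a constant. By Theorem \ref{thm:modulus}, we may then assume that both systems have a gap of at least $g/2$ between their top two exponents.

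Fix either system. Apply Theorem \ref{thm:ldt} with $\epsilon=\min(1,g/12)$ to it and to its second exterior power. Outside an event of probability $Ce^{-cn}$,
\[\frac{\sigma_2(W_n)}{\sigma_1(W_n)}=\frac{\|\wedge^2W_n\|}{\|W_n\|^2}\leq e^{n(\lambda_2-\lambda_1+3\epsilon)}\leq e^{-gn/4}.\]
The ratio never exceeds $1$, so its expectation is at most $Ce^{-cn}$. By Lemma \ref{lemma:second}, the increments $L_{n+1}-L_n$ converge at an exponential rate. Their limit is $\lambda_1$, because $L_n/n\to\lambda_1$. Thus
\[|L_{n+1}-L_n-\lambda_1|\leq Ce^{-cn}.\]
Combining this bound for the two systems with \eqref{eq:finite} gives
\[|\lambda_1-\lambda_1'|\leq Ce^{-cn}+2\delta e^{C_2(n+1)}.\]
The choice $n=\lceil\log(1/\delta)/(2C_2)\rceil$ proves the theorem with $\eta=\min(1/2,\,c/(2C_2))$.
\end{proof}

\end{document}
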